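# Sharp Inertia Tests for Robust Stroke Tracking by Stiff, Rate-Limited EMLA-Driven Manipulators with Self-Locking Screws

Claude

*Autonomous unpublished manuscript*

**Abstract—** Modular control of manipulators driven by electromechanical linear actuators (EMLAs) often treats the load on each screw as a bounded disturbance. This fails when a self-locking screw jams while lowering a heavy load. This paper determines, for any number of joints and apart from borderline cases, which strokes can be tracked robustly by some causal controller. A stroke is a finite motion in which no joint stops. The screws are viscoelastic, with stiffness of order $\varepsilon^{-2}$ and fixed damping ratio. The motor forces have a large fixed bound, and their rate is limited by a large number $R$. As $\varepsilon$ and then the disturbance level tend to zero, the least worst-case position error (1) vanishes if a symmetric inertia matrix is positive definite along the stroke, (2) has exact order $R^{-2}$ if this test fails but each braking joint passes a scalar test of its own, and (3) stays above a constant independent of $R$ if one braking joint fails its scalar test. The lower bounds cover centralized controllers that know the model and the state. The upper bounds use model-based feedforward and joint-local feedback, starting on the reference with a chosen preload. In case (2), the joints take turns braking. The obstruction in case (3) disappears when $R$ reaches order $1/\varepsilon$, and not at any lower order.

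**Note to Practitioners—** Self-locking drives hold a load without power, but they may be unable to lower it along a prescribed path. The two tests given here need only the arm inertia, the reflected rotor masses and the two efficiencies of each drive. If the scalar test fails, accurate tracking needs a voltage that grows like the square root of the screw stiffness, so stiffening the drive makes the task harder. Backdrivable drives pass both tests for every payload.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $q,\ \theta$ | Load-side extensions; rotor positions expressed as screw travel |
| $f,\ g$ | Axial screw loads; their reactions on the rotors |
| $u,\ d$ | Motor forces; disturbances |
| $\bar u,\ R,\ \bar d$ | Bounds on $u$, $\dot u$ and $d$ |
| $M,\ J$ | Arm inertia; reflected rotor masses |
| $1/a_k,\ b_k$ | Forward and backward efficiencies of drive $k$ |
| $\varepsilon$ | Time scale of the screw elasticity |

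## I. Introduction

### A. Background Context

Shahna, Bahari and Mattila [1] proposed one generic control law for all subsystems of an EMLA-driven heavy-duty manipulator, building on the stability connectors of [2]. Their aim was guaranteed robust tracking for any number of joints. Their analysis takes the transmission efficiency to be constant and assumes that the load force is bounded.

In a real transmission, the efficiency depends on the direction of power flow, and later EMLA models include a directional efficiency [3]. When the friction angle of a screw exceeds its lead angle, its backward efficiency is negative and the screw is *self-locking*. Friction then grows with the load, and the load grows with the deceleration caused by friction. This loop passes through the accelerations of all joints. It raises a question that precedes any particular design: which motions can be tracked robustly at all?

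### B. Literature Review and Control Challenges

Dupont [4] showed that load-dependent friction can leave the rigid equations of a robot with several solutions or none. This is a form of the Painlevé paradox [5]. Dupont and Yamajako [6] used contact compliance to test the stability of rigid solutions. For one lead screw, the instability of lowering a large mass with a small rotor is known as kinematic constraint instability [7]. The one-joint threshold below is this known threshold.

For several contacts, sufficient small-friction conditions for unique solvability are available [8], and two sliding contacts already produce new instabilities [9]. Multi-joint equations with directional efficiencies appear in [10]. Controllers for a two-link arm exposed to the paradox were studied in [11]. We know of no earlier characterization of what arbitrary feedback can achieve with several self-locking joints. There are three difficulties.

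*1) Many branches.* With $n$ joints there are $2^n$ patterns of driving and braking. Instability of the nominal pattern does not exclude tracking through the others.

*2) Arbitrary controllers.* A controller might balance on an unstable branch, or exploit rapid oscillations and partial jams.

*3) No prior force bound.* The loads need not stay bounded as the screws become stiff. A small position error gives no direct bound on them.

### C. Paper Contributions and Organization

Under the model of Section II, the contributions are as follows.

- While no motor stops, the load dynamics have an explicit Lyapunov-type function, for every number of joints and all stiffness and damping ratios (Lemma 2).
- A stroke is trackable uniformly in the stiffness if each braking joint passes a scalar test, even when simultaneous braking is unstable (Theorem 1).
- If a test fails at a nondegenerate instant, matching lower bounds hold for all causal controllers and arbitrarily small disturbances, provided $\varepsilon R$ is small (Theorem 2). This is the main result.
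- A rate of order $1/\varepsilon$ suffices for every smooth reference (Theorem 3).

Section II gives the model and the task. Section III presents the tests, the controller and the theorems. Section IV works out an example, and the appendices contain the longer proofs.

## II. System Modeling of the Screw-Driven Manipulator

### A. EMLA Motion Dynamics with Directional Efficiency

For $q,\theta\in\mathbb R^n$, the arm, rotors and screws obey

$$M(q)\ddot q+h(q,\dot q)=f,\qquad J\ddot\theta=u+d-g, \tag{1}$$

$$f=\varepsilon^{-2}K(\theta-q)+\varepsilon^{-1}B(\dot\theta-\dot q), \tag{2}$$

$$g_k\in\tfrac12(a_k+b_k)f_k+\tfrac12(a_k-b_k)\,|f_k|\,\operatorname{Sgn}\dot\theta_k, \tag{3}$$

where $\operatorname{Sgn}0=[-1,1]$. Thus $g_k=a_kf_k$ when joint $k$ *drives* ($f_k\dot\theta_k>0$), and $g_k=b_kf_k$ when it *brakes* ($f_k\dot\theta_k<0$). The drive is self-locking if $b_k<0$. The scaling in (2) keeps the damping ratios fixed as $\varepsilon\to0$.

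**Assumption 1.** The functions $M$ and $h$ are smooth, and $M$ is symmetric positive definite. There is a smooth potential $P$ such that
$$\tfrac{d}{dt}\left(\tfrac12\dot q^\top M\dot q+P(q)\right)\le f^\top\dot q$$
along the first equation of (1). The matrices $J,K,B$ are positive diagonal. Every drive is lossy: $a_k>1>b_k$.

This assumption is in force throughout. The only discontinuity is a sign term with a nonnegative Lipschitz coefficient. The system is therefore locally one-sided Lipschitz, and its solutions are unique forward in time [12].

### B. Tracking Task and Admissible Controllers

A *reference* is a smooth map $q_d:[0,T]\to\mathbb R^n$. Its nominal load is $f_d=M(q_d)\ddot q_d+h(q_d,\dot q_d)$. It is a *stroke* if no component of $\dot q_d$ vanishes on $[0,T]$. The machine starts with $q(0)=q_d(0)$ and $\dot q(0)=\dot\theta(0)=\dot q_d(0)$.

**Definition 1.** A *controller* first chooses a preload $f(0)$ with $|f(0)|\le\bar u$. To each measurable disturbance with $|d|\le\bar d$, it then assigns a Lipschitz input with $|u|\le\bar u$ and $|\dot u|\le R$. The input on $[0,t]$ may depend only on the disturbance on $[0,t)$. The least worst-case error is

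$$\mathcal E(\varepsilon,R,\bar d)=\inf_{\text{controllers}}\ \sup_d\ \max_{0\le t\le T}|q(t)-q_d(t)|. \tag{4}$$

The error is infinite if the solution does not exist on $[0,T]$.

This definition includes nonlinear, adaptive and centralized feedback with exact knowledge of the model and the state.

**Remark 1.** The rate $R$ represents voltage. In the synchronous motor model of [1], bounded currents and speeds and a voltage limit $U$ give $|\dot u|\le C(1+U)$. Conversely, with zero $d$-axis current, $u$ is proportional to the $q$-axis current. At bounded speed, any admissible $u$ is then generated by voltages of size at most $C(1+R)$.

## III. Modular Control and Its Limits

### A. Two Inertia Tests

For $S\subseteq\{1,\dots,n\}$, let $D_S$ be diagonal, with entry $b_k$ for $k\in S$ and $a_k$ otherwise. Define

$$W_S(q)=M(q)^{-1}+J^{-1}D_S,\qquad m_k(q)=\min_{v:\,v_k=1}\Big(v^\top M(q)v+\sum_{l\ne k}\frac{J_l}{a_l}v_l^2\Big). \tag{5}$$

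The matrix $W_S$ is symmetric and decreases as $S$ grows. The number $m_k$ is the mass felt by screw $k$ when all other joints drive. Let $S(t)=\{k:f_{d,k}(t)\dot q_{d,k}(t)\le0\}$ be the nominal braking set.

**Definition 2.** At time $t$, a reference passes

- the *matrix test* if $W_{S(t)}(q_d(t))\succ0$;
- the *joint test* if $J_k+b_km_k(q_d(t))>0$ for every $k\in S(t)$.

It passes a test if it does so at every time. An instant is *regular* if none of the numbers $\dot q_{d,k}$, $f_{d,k}$ and $\det W_S(q_d)$ vanishes there, for any $k$ or $S$.

**Lemma 1.** $W_{\{k\}}\succ0$ if and only if $J_k+b_km_k>0$. In particular, the matrix test implies the joint test.

**Proof.** Let $A$ be $W_{\{k\}}$ with $b_k$ replaced by zero, so that $A\succ0$. The rank-one update $W_{\{k\}}$ is positive definite exactly when $1+(b_k/J_k)(A^{-1})_{kk}>0$. Write $o$ for the indices other than $k$. The Woodbury formula gives
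$$(A^{-1})_{kk}=M_{kk}-M_{ko}\big(M_{oo}+\operatorname{diag}(J_l/a_l)_{l\in o}\big)^{-1}M_{ok},$$
which is the minimum in (5). Finally, $W_{\{k\}}\succeq W_S$ when $k\in S$. ∎

### B. A Potential for the Screw Loads

Reversing the orientation of a joint preserves the form of (1)–(3) and both tests. On a stroke, or near a regular instant, we therefore take all reference velocities positive. Braking then means $f_k<0$.

Let $\phi$ act componentwise, with $\phi_k(F_k)=a_kF_k$ for $F_k\ge0$ and $\phi_k(F_k)=b_kF_k$ for $F_k<0$. Along a solution, define

$$G(t,F)=\tfrac12F^\top M^{-1}F+\tfrac12F^\top J^{-1}\phi(F)-F^\top\big(J^{-1}u+M^{-1}h\big). \tag{6}$$

This function is $C^1$ in $F$. Its Hessian is $W_S$ on the orthant whose negative coordinates are indexed by $S$. Put
$$p=(\dot\theta-\dot q)/\varepsilon,\quad w=J^{-1}d,\quad \Gamma=\nabla G(t,f),\quad E=G(t,f)+\tfrac12p^\top Kp.$$

**Lemma 2.** While all $\dot\theta_k>0$,

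$$\varepsilon\dot p=w-\Gamma,\qquad \varepsilon\dot f=Kp+B(w-\Gamma), \tag{7}$$

$$\varepsilon\dot E=-\Gamma^\top B\Gamma+w^\top(B\Gamma+Kp)+\varepsilon\,\partial_tG(t,f). \tag{8}$$

**Proof.** Here $g=\phi(f)$, so (1) gives $\ddot\theta-\ddot q=w-\Gamma$. Differentiating (2) completes (7). In $\varepsilon\dot E$, the term $\Gamma^\top Kp$ occurs twice with opposite signs, which leaves (8). ∎

**Remark 2.** The critical points of $G$ are the loads allowed by the undisturbed rigid model. The cancelled term acts like a stability connector [2]. Similar functions are used for inertial gradient flows with implicit Hessian damping [13]. What matters here is that screw friction has this gradient structure even when $G$ is nonconvex.

### C. Modular Control with Alternating Braking

**Definition 3.** A *plan with margin* $\nu\in(0,1]$ is a smooth motion $q^*$ whose load $f^*=M(q^*)\ddot q^*+h(q^*,\dot q^*)$ satisfies, for all $t$ and $k$,

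$$|q^*|,|\dot q^*|,|f^*|\le1/\nu,\qquad \dot q_k^*\ge\nu,\qquad W_{\{l:\,f_l^*<\nu\}}(q^*)\succeq\nu I. \tag{9}$$

With $e=q-q^*$, every joint applies the same law:

$$u_k=J_k\ddot q_k^*+\phi_k(f_k^*)-\beta J_k(\dot e_k+\alpha\beta e_k). \tag{10}$$

The first two terms are computed in advance. The feedback uses only the joint's own position and velocity.

**Lemma 3.** There are $\alpha,c,C>0$, depending only on the plant and $\nu$, with the following property. Suppose that $\beta\ge C$, $|\dot f^*|\le\beta$ and $\bar d+\varepsilon\beta\le c$. If $e=\dot e=p=0$ and $f=f^*$ at $t=0$, then (10) gives
$$|e|\le C(\bar d+\varepsilon\beta)\beta^{-2},\qquad |u|\le C,\qquad |\dot u|\le C\beta.$$

The proof is in Appendix A.

If only the joint test holds, the reference need not be a plan. The following construction produces a nearby plan in which at most one joint brakes at a time. It uses the classical idea of relaxation by fast switching [14].

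**Algorithm 1** (alternating braking with period $\tau$)

1. Choose smooth amplitudes $A_k(t)\ge0$ such that $f_{d,k}+A_k>0$ on $[0,T]$, and $W_{\{k\}}(q_d)\succ0$ on the support of $A_k$.
2. Choose smooth, even, $1$-periodic functions $\pi_k\ge0$ with mean one and disjoint supports.
3. Solve $\Pi_k''=1-\pi_k$ with $\Pi_k(0)=\Pi_k'(0)=0$.
4. Set
$$q^*(t)=q_d(t)+\tau^2M(q_d(t))^{-1}\big(A_k(t)\Pi_k(t/\tau)\big)_{k=1}^n. \tag{11}$$

**Lemma 4.** Let a stroke pass the joint test. For small $\tau$, (11) is a plan with a margin independent of $\tau$. It has the initial position and velocity of $q_d$, and it satisfies $|q^*-q_d|\le C\tau^2$ and $|\dot f^*|\le C/\tau$.

**Proof.** By Lemma 1, the compact set $\{t:f_{d,k}\le0\}$ lies in the relatively open set where $W_{\{k\}}(q_d)\succ0$. A large multiple of a cutoff function therefore serves as $A_k$.

The function $\Pi_k'$ is periodic and odd, so $\Pi_k$ is periodic. Differentiating (11) gives the initial values, the two bounds, and
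$$f_k^*=f_{d,k}+A_k-A_k\pi_k(t/\tau)+O(\tau).$$

Choose $\nu$ so small that $f_{d,k}+A_k\ge2\nu$ and $W_\emptyset(q_d)\succeq2\nu I$ everywhere, and $W_{\{k\}}(q_d)\succeq2\nu I$ on the support of $A_k$. For small $\tau$, the inequality $f_k^*<\nu$ forces $A_k\pi_k>0$. This holds for at most one $k$, which proves the last condition in (9). The other conditions hold for small $\nu$. ∎

### D. Stability Analysis and Converse Bounds

**Theorem 1.** Let a stroke pass the joint test. There are $c,C>0$ such that $\bar u\ge C$, $R\ge C$ and $\bar d+\varepsilon R\le c$ imply
$$\mathcal E\le CR^{-2}.$$
If the stroke passes the matrix test, then $\mathcal E\le C(\bar d+\varepsilon R)R^{-2}$. Both bounds are attained by (10).

**Proof.** Take $\beta=R/C_1$ and $\tau=C_2/\beta$, with $C_1$ and $C_2$ large. Lemmas 3 and 4 show that (10) is admissible and give the first bound.

Suppose now that the matrix test holds. If $t_j\to t$ and $\nu_j\to0$, then $\{k:f_{d,k}(t_j)<\nu_j\}\subseteq S(t)$ for large $j$. Compactness and the monotonicity of $W_S$ show that $q_d$ is itself a plan. Lemma 3 with $q^*=q_d$ gives the second bound. ∎

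**Theorem 2.** Fix any smooth reference and any $\bar u$. Suppose that the matrix test fails at a regular instant. Then there is $c>0$, and for each $\bar d>0$ there is $c'>0$, such that $R\ge1$ and $\varepsilon R\le c'$ imply
$$\mathcal E\ge cR^{-2}.$$
If the joint test fails at a regular instant, the same statement holds with
$$\mathcal E\ge c.$$
In both cases, $c$ is independent of $\bar d$, $R$ and $\varepsilon$.

The proof is in Appendix B. It rests on a budget for $E$. A controller can raise $E$ by only $O(R)$ in total. A small disturbance pulse of duration $\varepsilon$ lowers $E$ by a fixed amount whenever the loads rest on an unstable branch. Such branches can therefore be occupied only for a time $O(\varepsilon R)$.

**Corollary 1.** Fix a stroke and a sufficiently large $\bar u$. Let $\mathcal E_-(R)=\lim_{\bar d\downarrow0}\liminf_{\varepsilon\downarrow0}\mathcal E$, and define $\mathcal E_+(R)$ with $\limsup$. For large $R$:

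1. If the matrix test holds, then $\mathcal E_+(R)=0$.
2. If the joint test holds and the matrix test fails at a regular instant, then $cR^{-2}\le\mathcal E_-(R)\le\mathcal E_+(R)\le CR^{-2}$.
3. If the joint test fails at a regular instant, then $\mathcal E_-(R)\ge c$.

**Proof.** The outer limits exist because $\mathcal E$ is nondecreasing in $\bar d$. Apply Theorems 1 and 2. ∎

**Remark 3.** The classification does not involve $K$ or $B$. Moreover, simultaneous braking cannot be sustained in case 2. By (22) below, any sufficiently accurate controller can be forced, on an interval of fixed length, to keep some nominally braking joint far from its nominal load at all times outside a set of measure $O(\varepsilon R)$.

The next result is a standard high-gain argument. It shows that the restriction $\varepsilon R\le c'$ in Theorem 2 has the right order.

**Theorem 3.** Fix any $\bar d$ and any smooth reference, with stops and reversals allowed. There are $\beta,C>0$ such that, for small $\varepsilon$ and zero preload, the joint-local law

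$$u_k=-\beta\big[\varepsilon^{-1}(\dot\theta_k-\dot q_{d,k})+\varepsilon^{-2}(\theta_k-q_{d,k})\big] \tag{12}$$

gives $|q-q_d|\le C\varepsilon^2$, $|u|\le C$ and $|\dot u|\le C/\varepsilon$.

The proof is in Appendix C.

## IV. Case Study

Consider $n\ge2$ identical self-locking drives. Each moves a mass $m_0$ of its own. Together they lower a payload $m$ whose height is $\sum_kq_k$, with all speeds constant. Then $M=m_0I+m\mathbf 1\mathbf 1^\top$, and all joints brake. The tests become

$$\text{matrix: } J>|b|(m_0+nm),\qquad \text{joint: } J>|b|\Big(m_0+\frac{m\tilde m}{m+\tilde m}\Big),\quad \tilde m=\frac{m_0+J/a}{n-1}.$$

Take $n=2$, $a=3$, $b=-1$ and $m_0=J/2$. Every instant is regular unless $m=J/4$ or $m=5J/4$, so all three cases of Corollary 1 occur.

| Payload | Limiting error | Method |
|---|---|---|
| $0<m<J/4$ | $0$ | Simultaneous braking |
| $J/4<m<5J/4$ | Order $R^{-2}$ | Alternating braking |
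| $m>5J/4$ | At least a positive constant | No controller succeeds |

With $m_0=J/4$, the matrix test fails for $m>3J/8$. However, $m_k<5J/6$ for every $m$, so the joint test holds for every payload. Given enough motor force, alternating braking can thus remove the payload limit entirely.

## V. Conclusion

For stiff, lossy screw drives with rate-limited motors, the findings are as follows.

- Apart from borderline cases, robust trackability of a stroke is decided by one scalar inequality for each braking joint.
- When simultaneous braking is unstable but the joint test holds, the optimal error has order $R^{-2}$. Joint-local feedback around a coordinated plan attains it.
- When the joint test fails at a regular instant, accurate tracking needs a force rate of the order of the square root of the stiffness.

Theorem 1 uses a known model, and it does not cover stops, reversals or large initial errors. Failures of a test that occur only at nonregular instants are not classified. Backdrivable transmissions, as the ball and roller screws of [1] normally are, always pass the matrix test.

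## Appendix A: Stability Around a Plan

We prove Lemma 3 by a two-time-scale Lyapunov argument of the usual kind [15]. Constants depend only on the plant and $\nu$.

Put $M_*=M(q^*)$, $y=\alpha\beta^2e$ and $v=\beta\dot e+y$, and assume $\alpha\le1\le\alpha\beta$. Define
$$\Phi(F)=M_*^{-1}F+J^{-1}\phi(F).$$
The difference quotients of $\phi_k$ lie in $[b_k,a_k]$. On the ball $|F-f^*|\le\nu$, they equal $a_k$ whenever $f_k^*\ge\nu$. By (9), on this ball,

$$(\Phi(F)-\Phi(F'))^\top(F-F')\ge\nu|F-F'|^2. \tag{13}$$

Thus $\Phi$ is the gradient of a strongly convex function there. For $|v|<\nu^2$, the ball contains a unique $\bar f$ with $\Phi(\bar f)=\Phi(f^*)-v$. By (13) and the Lipschitz continuity of $\Phi$,

$$|\bar f-f^*|\le|v|/\nu,\qquad v^\top(\bar f-f^*)\le-|v|^2/C,\qquad |\dot{\bar f}|\le C(\beta+|\dot v|). \tag{14}$$

Let $z=f-\bar f$. Work on the maximal interval on which $|v|,|y|,|z|,|p|\le\varrho$. The constant $\varrho$ is small enough that $f$ stays in the ball and all $\dot\theta_k>0$.

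Set $\omega=\ddot e-M_*^{-1}(f-f^*)$ and $Q=\Phi(f)-\Phi(\bar f)$. Then $|\omega|\le C(|v|+|y|)/\beta$ and $\nu|z|\le|Q|\le C|z|$. Equations (1), (2) and (10) give

$$\begin{aligned}\dot y&=\alpha\beta(v-y),& \dot v&=\beta M_*^{-1}(\bar f-f^*+z)+\beta\omega+\dot y,\\ \varepsilon\dot p&=-Q+w-\omega,& \varepsilon\dot f&=Kp+B\,\varepsilon\dot p.\end{aligned} \tag{15}$$

In particular, $|\dot v|+|\dot{\bar f}|\le C\beta$.

*Fast subsystem.* Define
$$V_1=\tfrac12z^\top M_*^{-1}z+\sum_k\frac1{J_k}\int_{\bar f_k}^{f_k}\big(\phi_k(s)-\phi_k(\bar f_k)\big)\,ds+\tfrac12p^\top Kp-\mu z^\top p.$$
By (13), $V_1$ is comparable to $|z|^2+|p|^2$ for small $\mu>0$. The first two terms together have derivative $Q^\top\dot f+O(\beta|z|)$. Hence
$$\varepsilon\dot V_1\le-Q^\top BQ-\mu p^\top Kp+\mu(p^\top BQ+z^\top Q)+C(|z|+|p|)(\bar d+|\omega|+\varepsilon\beta).$$
Fix $\mu$ small. Young's inequality gives $\varepsilon\dot V_1\le-V_1/C+C(\bar d+|\omega|+\varepsilon\beta)^2$. Since $V_1(0)=0$,
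$$\sup(|z|+|p|)\le C\big(\bar d+\varepsilon\beta+\beta^{-1}\sup(|v|+|y|)\big).$$

*Slow subsystem.* For $V_2=\tfrac12v^\top M_*v+\tfrac12|y|^2$, (14) and (15) give
$$\dot V_2\le-\beta\big(C^{-1}-C\alpha\big)|v|^2-\tfrac12\alpha\beta|y|^2+\beta|v||z|+C(|v|^2+|y|^2).$$
Fix $\alpha$ small, and then take $\beta$ large. This yields $\dot V_2\le-\beta V_2/C+C\beta|z|^2$, so $\sup(|v|+|y|)\le C\sup|z|$.

For large $\beta$, the two estimates bound $v,y,z,p$ by $C(\bar d+\varepsilon\beta)$. This is below $\varrho$ when $c$ is small, so the interval is all of $[0,T]$. The claims follow from $e=y/(\alpha\beta^2)$ and $u=J\ddot q^*+\phi(f^*)-Jv$. ∎

## Appendix B: Lower Bounds for All Controllers

We prove Theorem 2. Let $t_0$ be the regular instant, oriented so that all $\dot q_{d,k}(t_0)>0$. For the first claim, take $S=S(t_0)$. For the second, take $S=\{k\}$, where joint $k$ fails its test.

In both cases, $W_S(q_d(t_0))$ is nonsingular and not positive definite. There are therefore a unit vector $\zeta$ and numbers $\kappa,\gamma>0$ such that
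$$\zeta^\top W_S(q)\zeta\le-2\kappa\ \text{ for $q$ near } q_d(t_0),\qquad f_{d,k}(t_0)\le-4\gamma\ \text{ for } k\in S.$$
Let $\Omega=\{F:F_k\le-\gamma\text{ for all }k\in S\}$.

Assume $\bar d\le1$, which loses nothing. Suppose that some controller keeps $|q-q_d|\le\Delta\le1$ for every disturbance. We derive a contradiction for $\Delta=cR^{-2}$ in the first case and $\Delta=c$ in the second.

Constants $C_0$ depend only on the plant, the reference, $t_0$ and $\bar u$. Constants $C$ may also depend on a small number $\rho$, fixed in Step 2. Neither depends on $\bar d$, $R$, $\varepsilon$ or the controller. We require $1/\rho$ to be an integer and $\Delta,\varepsilon\le\rho^3$.

**Step 1: An interval without a stall.** Consider the physical energy
$$H=\tfrac12\dot q^\top M\dot q+P+\tfrac12\dot\theta^\top J\dot\theta+\tfrac1{2\varepsilon^2}(\theta-q)^\top K(\theta-q).$$
With $\mu_0=\min_k\min(a_k-1,1-b_k)>0$, it satisfies
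$$\dot H\le(u+d)^\top\dot\theta-\mu_0\sum_k|f_k\dot\theta_k|.$$
Since $q$ stays in a compact set and $H(0)\le C_0$,
$$|\dot q|+|\dot\theta|\le C_0,\qquad |\theta-q|\le C_0\varepsilon,\qquad \int_0^T\sum_k|f_k\dot\theta_k|\,dt\le C_0.$$

Take an interval $I_0\subseteq[0,T]$ of length $\rho$ containing $t_0$, and divide it into pieces of length $\rho^2$. On one piece $I_1$, the last integral is at most $C_0\rho$. Since $|g_k|\le C_0|f_k|$, the rotor equation shows that $\dot\theta_k^2$ varies by at most $C_0\rho$ on $I_1$.

Also $|\theta-q_d|\le C_0\rho^3$. By the mean value theorem, each $\dot\theta_k$ is within $C_0\rho$ of $\dot q_{d,k}$ somewhere on $I_1$. For small $\rho$, continuity now gives

$$|\dot\theta-\dot q_d(t_0)|\le C_0\rho\quad\text{on } I_1. \tag{16}$$

All motor speeds on $I_1$ are thus positive and bounded away from zero. Lemma 2 applies there, and $\int_{I_1}|f|\le C$.

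The deflection $\delta=(\theta-q)/\varepsilon^2$ satisfies $\varepsilon B\dot\delta+K\delta=f$ and $|\delta|\le C/\varepsilon$. Solving this stable equation gives $\int_{I_1}|\delta|\le C$. Since $Bp=f-K\delta$, also $\int_{I_1}|p|\le C$. The first and last quarters of $I_1$ therefore contain instants with $|f|+|p|\le C$.

Call the intervals $[t_j,t_{j+1}]$, with endpoints at consecutive multiples of $\varepsilon$, *slots*. By (7) and Gronwall's inequality, the bounds at these two instants persist until the next slot endpoints. For small $\varepsilon$, we obtain an interval $I\subseteq I_1$ made of whole slots, with $|I|\ge\rho^2/3$ and $|E|\le C$ at both ends.

**Step 2: Three estimates on $I$.** On each orthant, $\nabla G(t,\cdot)$ is affine, with a bounded constant term. By regularity, its matrix has a bounded inverse when $\rho$ is small. Hence

$$|F|\le C_0(1+|\nabla G(t,F)|),\qquad \{F:|\nabla G(t,F)|\le\eta\}\ \text{lies in $2^n$ balls of radius } C_0\eta. \tag{17}$$

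Next, $|\ddot q|\le C(1+|f|)$, $|\dot u|\le R$ and $G(t,0)=0$. Therefore

$$|\partial_t\nabla G(t,F)|\le C(R+|F|+|f|),\qquad |\partial_tG(t,F)|\le C|F|(R+|F|+|f|). \tag{18}$$

Finally, consider a subinterval of $I$ of length $\ell$ on which the mean of $|p|+|\Gamma|$ is at most one. Choose a smooth $\psi\ge0$ supported in it, with
$$\int\psi=1,\qquad \psi\le C_0/\ell,\qquad \int|\ddot\psi|\le C_0/\ell^2.$$
Two integrations by parts give $|\int\psi\ddot q-\ddot q_d(t_0)|\le C_0(\rho+\Delta/\ell^2)$.

Let $M_0$ and $h_0$ be the values of $M$ and $h$ on the reference at $t_0$. By (16) and $\dot q=\dot\theta-\varepsilon p$,
$$|\ddot q-M_0^{-1}(f-h_0)|\le C_0\rho\,(1+|f|+|p|).$$
With (17), this gives $|\int\psi f-f_d(t_0)|\le C_0(\rho+\Delta/\ell^2)$. Fix $\rho$ so that $C_0\rho\le\gamma/2$. For a constant $c_0>0$, we then have

$$\Delta\le c_0\ell^2\quad\Longrightarrow\quad \int\psi f_k\,dt\le-3\gamma\ \text{ for all } k\in S. \tag{19}$$

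**Step 3: The disturbance.** Choose a small $r\le\min(\gamma,1)$, depending on $\bar d$, and assume $\varepsilon R\le r^3$. We define $d$ one slot at a time. Causality makes this possible, since the state and $u$ at $t_j$ depend only on the earlier disturbance.

A slot in $I_0$ receives a *pulse* if, at its start, $f\in\Omega$ and $|p|+|\Gamma|\le r^3$. Everywhere else, $d=0$. On a pulse slot, put $s=(t-t_j)/\varepsilon$ and $\chi(s)=3s^2-2s^3$, and set
$$\hat p=r\chi'K^{-1}\zeta,\qquad \hat f=f(t_j)+r\chi\zeta+B\hat p,\qquad w=\hat p'+\nabla G(t_j,\hat f).$$
Then $|d|=|Jw|\le C_0r\le\bar d$ for small $r$.

The pair $(\hat f,\hat p)$ solves (7) with $G$ frozen at $t_j$. It runs from $(f(t_j),0)$ to $(f(t_j)+r\zeta,0)$. From now on, $I$ is the interval that Step 1 provides for this disturbance.

**Step 4: The budget for $E$.** For each slot in $I$, define
$$Y_j^2=\frac1\varepsilon\int_{t_j}^{t_{j+1}}\big(|\Gamma|^2+|w|^2\big)\,dt.$$

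On a slot without a pulse, (8), (17) and (18) give
$$\dot E\le-\frac{|\Gamma|^2}{C\varepsilon}+CR(1+|\Gamma|^2).$$
For small $\varepsilon R$, it follows that $E(t_{j+1})-E(t_j)\le-Y_j^2/C+C\varepsilon R$.

On a pulse slot, $f$ and $p$ are bounded by (17) and (7). By (18) and Gronwall's inequality, $(f,p)$ stays within $Cr^3$ of $(\hat f,\hat p)$. In particular, $Y_j^2\le Cr^2$.

Since $b_l<a_l$, the function $G(t_j,F)-\tfrac12F^\top W_SF$ is concave on $\{F:F_k\le0\text{ for }k\in S\}$. This set contains the segment from $f(t_j)$ to $f(t_j)+r\zeta$. For small $r$,
$$\begin{aligned}E(t_{j+1})&\le G\big(t_j,f(t_j)+r\zeta\big)+Cr^3\\&\le E(t_j)+r^4-\kappa r^2+Cr^3\le E(t_j)-\tfrac12\kappa r^2.\end{aligned}$$

Sum over the slots of $I$, and use the bounds on $E$ at its ends. If $N$ is the number of pulses in $I$, then

$$\sum_jY_j^2\le CR,\qquad N\le CR/r^2. \tag{20}$$

These constants do not depend on $r$.

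**Step 5: Pointwise bounds.** Let $X_j$ be the maximum of $|p|+|\Gamma|+|f-f(t_j)|$ over slot $j$. We claim that $X_j\le CZ$, where $Z=Y_j+\varepsilon R$.

Integrating (7) in $s$ gives
$$p=p(t_j)+O(Z),\qquad f=f(t_j)+sKp(t_j)+O(Z).$$
By Chebyshev's inequality, $|\Gamma|\le2Z$ on a set of $s\in[0,1]$ of measure at least $1/2$. By (17), the integral of $|f|$ over the slot is at most $C\varepsilon(1+Z)$. Thus (18) gives $|\nabla G(t_j,f)|\le CZ$ on that set.

By (17) again, the point $f(t_j)+sKp(t_j)$ lies in one ball of radius $CZ$ for a set of $s$ of measure at least $2^{-n-1}$. Hence $|p(t_j)|\le CZ$. It follows that $|p|+|f-f(t_j)|\le CZ$ on the whole slot. The Lipschitz continuity of $\nabla G$ and (18) then give $|\Gamma|\le CZ$, which proves the claim.

There are at most $1/\varepsilon$ slots in $I$, so (20) yields

$$\sum_jX_j^2\le CR. \tag{21}$$

Call a slot *exceptional* if $f(t_j)\in\Omega$ or $X_j>r^3$. An exceptional slot with $X_j\le r^3$ receives a pulse. By (20) and (21),

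$$\text{the exceptional slots of $I$ have total length at most } C\varepsilon R/r^6. \tag{22}$$

**Step 6: Failure of the joint test.** Here $S=\{k\}$. By (21), the mean of $|p|+|\Gamma|$ on $I$ is at most $C\sqrt{\varepsilon R}\le1$. Apply (19) to $I$, with $\Delta=c$ a sufficiently small constant. This gives $\int\psi f_k\le-3\gamma$.

Outside the exceptional slots, $f_k\ge-\gamma-r^3\ge-2\gamma$. Also $\|f\|_{L^2(I)}\le C$, by (17) and (21). The Cauchy–Schwarz inequality and (22) give
$$\int\psi f_k\,dt\ge-2\gamma-C\sqrt{\varepsilon R}/r^3.$$
For small $\varepsilon R$, the two bounds contradict each other. Hence $\mathcal E\ge c$.

**Step 7: Failure of the matrix test.** Choose a small constant $\eta\le1$ and then a much smaller constant $\lambda$, both independent of $r$. Assume $\varepsilon R\le\lambda$. Divide $I$, apart from a remainder, into windows made of whole slots, of common length $\ell\in[\lambda/R,2\lambda/R]$.

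Call a window *calm* if all its slots have $X_j\le\eta$. By (21), the other windows and the remainder have total length at most
$$(CR/\eta^2+1)\,2\lambda/R\le|I|/2.$$

On a calm window starting at $t_*$, the load is bounded by (17). Then (18) gives $|\nabla G(t_*,f(t))|\le\eta+C\lambda$ throughout the window. By (17), the connected path of $f$ lies in $2^n$ balls of radius $C(\eta+\lambda)$. Its diameter is therefore at most $\gamma$ when $\eta$ and $\lambda$ are small.

Take $\Delta=cR^{-2}$ with $c=\min(\rho^3,c_0\lambda^2)$. Then (19) applies to every calm window. Together with the diameter bound, it gives $f_k\le-2\gamma$ throughout the window, for all $k\in S$.

Every slot of every calm window is therefore exceptional. These slots cover at least half of $I$, which contradicts (22) for small $\varepsilon R$. Hence $\mathcal E\ge cR^{-2}$.

In Steps 6 and 7, only the required smallness of $\varepsilon R$ depends on $r$, and hence on $\bar d$. ∎

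## Appendix C: Stability with a Fast Joint Loop

We prove Theorem 3. Let a prime denote $\varepsilon\,d/dt$. Put
$$x=(q-q_d)/\varepsilon^2,\qquad \xi=(\theta-q_d)/\varepsilon^2,\qquad \sigma=\xi'+\xi.$$
The variables $x,x',\xi,\sigma$ vanish initially, and $u=-\beta\sigma$. Work on the maximal interval where $|q-q_d|+|\dot q-\dot q_d|\le1$. Suprema below are taken up to the current time.

The equation $\xi'=-\xi+\sigma$ gives $\sup(|\xi|+|\xi'|)\le3\sup|\sigma|$. The arm obeys
$$M(q)x''+Bx'+Kx=K\xi+B\xi'-M(q)\ddot q_d-h(q,\dot q).$$
The last two terms are bounded, and $M(q)'=O(\varepsilon)$. For small $\mu$ and $\varepsilon$, the function
$$\tfrac12x'^\top Mx'+\tfrac12x^\top Kx+\mu x^\top Mx'$$
is a strict Lyapunov function for the homogeneous equation. Consequently,
$$\sup(|x|+|x'|+|f|)\le C(1+\sup|\sigma|),$$
with $C$ independent of $\beta$.

The rotors obey $J\sigma'=-\beta\sigma+J\xi'+d-g-J\ddot q_d$. In every friction mode, including sticking, $|g|\le C|f|$. Hence
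$$\beta\sup|\sigma|\le C(1+\sup|\sigma|).$$

Fix $\beta\ge2C$. Then $\sigma$, $\sigma'$, $x$ and $x'$ are bounded independently of $\varepsilon$. For small $\varepsilon$, the interval is therefore all of $[0,T]$. The three bounds follow from $q-q_d=\varepsilon^2x$, $u=-\beta\sigma$ and $\dot u=-\beta\sigma'/\varepsilon$. ∎
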